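# Envy on a Line: The Complexity of Fair House Allocation with Single-Peaked and Single-Dipped Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In *house allocation*, each of $n$ agents receives exactly one of $m\ge n$ houses, and an agent's envy is the number of agents whose houses she prefers to her own. For strict, complete rankings that are single-peaked or single-dipped, Hosseini, Roy and Sethia (2025) minimize the number of envious agents efficiently. They ask whether this extends to other measures of envy and to ties. We answer both questions.

For strict rankings, the maximum envy can be minimized in $O(nm\log n)$ time on a given single-peaked axis. It can be minimized in polynomial time for strict rankings single-peaked on a given circle, which include the single-dipped ones. In contrast, minimizing total envy is NP-complete even for strict one-dimensional Euclidean rankings that are also single-dipped. This problem had been left open even for unrestricted preferences.

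When ties may occur anywhere in a ranking, minimizing maximum envy becomes NP-complete in both domains. Minimizing the number of envious agents becomes NP-complete for single-peaked rankings and stays polynomial for single-dipped ones.

## 1 Introduction

Dormitory rooms, offices and public housing units are assigned one per person. An assignment is *envy-free* if nobody prefers another person's house. Gan et al. (2019) showed how to find such an assignment efficiently whenever there is one.

When there is none, three objectives are standard: the number of envious agents ($\mathsf{Envy}$), the largest envy of an agent ($\mathsf{MaxEnvy}$), and the sum of all agents' envy ($\mathsf{TotalEnvy}$). The first two are NP-hard to minimize (Kamiyama et al., 2021; Madathil et al., 2025). The complexity of the third is listed as open by Madathil et al. (2025) and by Hosseini et al. (2024, 2025). All three reduce to bipartite matching once the set of occupied houses is fixed, so the difficulty lies in choosing which houses to leave vacant.

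Housing preferences often come from location. People want to live near a school or far from an airport, which gives single-peaked or single-dipped rankings. Hosseini et al. (2025) showed that either restriction makes $\mathsf{Envy}$ tractable for strict rankings. They left open whether the same holds for the other two objectives, and whether it survives ties.

### 1.1 Our Contributions

We determine the complexity of all three objectives in both domains, for strict rankings and for rankings with arbitrary ties. In Table 1, rankings are complete and the axis is part of the input.

| Rankings | $\mathsf{Envy}$ | $\mathsf{MaxEnvy}$ | $\mathsf{TotalEnvy}$ |
|---|---|---|---|
| Strict single-peaked | polynomial† | $O(nm\log n)$ (Thm. 3.1) | NP-complete (Thm. 4.1) |
| Strict single-dipped | polynomial† | polynomial (Thm. 3.7) | NP-complete (Thm. 4.1) |
| Single-peaked with ties | NP-complete (Thm. 5.1) | NP-complete (Thm. 5.3) | NP-complete (Thm. 4.1) |
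| Single-dipped with ties | polynomial (Thm. 5.2) | NP-complete (Thm. 5.3) | NP-complete (Thm. 4.1) |

*Table 1: Entries marked † are due to Hosseini et al. (2025).*

**Polynomial Time Algorithms.** Our main structural result describes, for strict single-peaked rankings, exactly which sets of houses can be occupied with little envy. Let $P(a,b)$ be the number of agents who prefer $a$ to $b$. Houses $s_1<\dots<s_n$ can be allocated with maximum envy at most $k$ if and only if
$$j\le P(s_j,s_{j+k+1})\le j+k\qquad\text{for } 1\le j\le n-k-1 .$$
Each condition is monotone in just two of the unknown houses, so 2-SAT finds the occupied set. The running time is nearly linear in the input size, whatever the value of $k$. The method extends to strict rankings single-peaked on a circle.

**Hardness of Total Envy.** We prove that minimizing $\mathsf{TotalEnvy}$ is NP-complete. This holds even when agents and houses are points on a line and each agent ranks the houses strictly by distance. On the same instances, the problem is W[1]-hard in the number $m-n$ of vacant houses.

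**Ties.** Three indifference classes per agent suffice for our hardness results on $\mathsf{Envy}$ and $\mathsf{MaxEnvy}$. With arbitrary ties, the only tractable entry is $\mathsf{Envy}$ for single-dipped rankings, unless $\mathrm{P}=\mathrm{NP}$.

### 1.2 Additional Related Work

Besides Hosseini et al. (2025), who also treat ties at the dip, the closest work is by Madathil et al. (2025). They solve all three problems for binary valuations in which each agent approves a prefix or a suffix of the houses. Other work limits envy to a social network (Hosseini et al., 2023; Inamdar et al., 2026) or removes it by subsidies (Choo et al., 2024; Dai et al., 2026). Bade (2019) studies exchange under single-peaked preferences. The circular domain is due to Peters and Lackner (2020).

We use two standard tools. The sorting argument in Lemma 3.5 is a special case of greedy matching in convex bipartite graphs (Glover, 1967). The encoding of monotone two-variable integer constraints in 2-SAT appears, for example, in Hochbaum et al. (1993).

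## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. An instance $\mathcal I=(N,H,\succeq)$ has $n\ge2$ agents, $m\ge n$ houses, and a complete weak order $\succeq_i$ on $H$ for each agent $i$. A ranking is *strict* if it has no ties.

**Allocations.** An allocation is an injection $A:N\to H$. The houses in $A(N)$ are *occupied* and the other $m-n$ are *vacant*.

**Fairness.** Let $\mathsf{envy}_i(A)=|\{j:A(j)\succ_i A(i)\}|$. Then $\mathsf{Envy}(A)$ counts the agents with positive envy, $\mathsf{MaxEnvy}(A)=\max_i\mathsf{envy}_i(A)$, and $\mathsf{TotalEnvy}(A)=\sum_i\mathsf{envy}_i(A)$. The associated decision problems ask for an allocation of value at most a given bound. They are clearly in NP.

**Preference Domains.** An *upper set* of agent $i$ is a set $\{h:h\succeq_i g\}$ with $g\in H$. A profile is

- *single-peaked* on an ordering of $H$, called the axis, if every upper set is an interval;
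- *single-dipped* on an axis if the complement of every upper set is a possibly empty interval;
- *single-peaked on a circle* if every upper set is an arc of a given cyclic ordering;
- *one-dimensional Euclidean* if agents and houses can be placed in $\mathbb R$ so that each agent ranks the houses by increasing distance.

For strict rankings these are the usual definitions. With ties, the first is the "possibly single-peaked" domain of Fitzsimmons and Lackner (2020). Joining the ends of the axis shows that single-dipped profiles are single-peaked on a circle.

A profile has *two chains* if $H$ is partitioned into sequences $L$ and $R$ such that every upper set is the union of a prefix of $L$ and a prefix of $R$.

**Observation 2.1.** *A two-chain profile is single-peaked on the axis "$L$ reversed, then $R$" and single-dipped on the axis "$L$, then $R$ reversed".*

## 3 Maximum Envy: Efficient Algorithms

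All rankings in this section are strict. For $0\le k\le n-1$, call a set $S$ of $n$ houses *$k$-feasible* if it is the occupied set of an allocation with $\mathsf{MaxEnvy}\le k$. Equivalently, the agents can be matched to $S$ so that each receives one of her $k+1$ best houses in $S$.

### 3.1 Single-Peaked Preferences

**Theorem 3.1.** *Given strict rankings that are single-peaked on a given axis, an allocation minimizing $\mathsf{MaxEnvy}$ can be computed in $O(nm\log n)$ time.*

**Intuition and Challenges.** The houses that an agent can accept depend on which other houses are occupied. A sweep along the axis that remembers the last $k+1$ occupied houses takes time exponential in $k$. We avoid this with two facts. An agent's $k+1$ best occupied houses form a window whose position is determined by pairwise comparisons. Also, all windows have the same length, so a matching exists exactly when the right number of windows start before each point.

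**Notations.** Identify the houses with $1,\dots,m$ along the axis, and let $p_i$ be the top house of agent $i$. Define
$$\tau_i(a)=\min\{b>p_i:\ \min(a,p_i)\succ_i b\},$$
with $\tau_i(a)=m+1$ if the set is empty. For $a<b$, let $P(a,b)=|\{i:a\succ_i b\}|$.

**Example 3.2.** Take three agents with rankings $2\succ1\succ3\succ4$, $\;2\succ3\succ1\succ4$ and $2\succ3\succ4\succ1$. For $k=1$, the condition from the introduction reads $1\le P(s_1,s_3)\le2$. Since $P(1,3)=1$, the set $\{1,2,3\}$ is $1$-feasible: give house $i$ to agent $i$. Since $P(2,4)=3$, the set $\{2,3,4\}$ is not. Whoever receives house 4 envies both other agents.

**Lemma 3.3.** *The function $\tau_i$ is nonincreasing. For $a<b$, we have $a\succ_i b$ if and only if $b\ge\tau_i(a)$. Consequently, if $a<b$, $a'<b'$, $a\le a'$ and $b\le b'$, then $a\succ_i b$ implies $a'\succ_i b'$.*

*Proof.* Preference increases up to $p_i$ and decreases after it. The house $\min(a,p_i)$ therefore gets weakly better as $a$ grows, so $\tau_i$ is nonincreasing.

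Let $a<b$. If $a\ge p_i$, then both $a\succ_i b$ and $b\ge p_i+1=\tau_i(a)$ hold. If $a<p_i$, then $a\succ_i b$ forces $b>p_i$, and the houses beyond $p_i$ that are worse than $a$ are those from $\tau_i(a)$ on. The last claim follows from $b'\ge b\ge\tau_i(a)\ge\tau_i(a')$. ∎

Fix $S=\{s_1<\dots<s_n\}$. Since upper sets are intervals, the $k+1$ best houses of agent $i$ in $S$ are $s_{w_i},\dots,s_{w_i+k}$ for some $w_i\in[n-k]$. We call them her *window*.

**Lemma 3.4.** *For $1\le j\le n-k-1$, we have $w_i\le j$ if and only if $s_j\succ_i s_{j+k+1}$.*

*Proof.* If $w_i\le j$, then $s_{j+k+1}$ is outside the window. So $s_{w_i}\succ_i s_{j+k+1}$, and Lemma 3.3 gives $s_j\succ_i s_{j+k+1}$.

If $w_i>j$, then $s_j$ is outside the window, so $s_{w_i+k}\succ_i s_j$. As $w_i+k\ge j+k+1$, Lemma 3.3 rules out $s_j\succ_i s_{j+k+1}$. ∎

**Lemma 3.5.** *The set $S$ is $k$-feasible if and only if*
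$$j\le P(s_j,s_{j+k+1})\le j+k\qquad\text{for all }1\le j\le n-k-1.\tag{1}$$

*Proof.* By Lemma 3.4, the middle term counts the agents with $w_i\le j$.

Suppose every agent is matched inside her window. The owners of $s_1,\dots,s_j$ all have $w_i\le j$. Every agent with $w_i\le j$ owns one of $s_1,\dots,s_{j+k}$. This gives (1).

Conversely, assume (1). Number the agents so that $w_1\le\dots\le w_n$, and give $s_t$ to agent $t$. We show that $t-k\le w_t\le t$.

If $t\le n-k-1$, the lower bound in (1) at $j=t$ gives $w_t\le t$. Otherwise $w_t\le n-k\le t$. If $t\ge k+2$, the upper bound at $j=t-k-1$ says that at most $t-1$ agents have $w_i\le t-k-1$, so $w_t\ge t-k$. Otherwise $w_t\ge1\ge t-k$. ∎

**Overview of Algorithm 1.** Let $\theta_t(a)$ be the $t$-th smallest of $\tau_1(a),\dots,\tau_n(a)$. By Lemma 3.3, $\theta_t$ is nonincreasing, and for $a<b$ we have $P(a,b)\ge t$ if and only if $b\ge\theta_t(a)$. Thus (1) becomes
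$$\theta_j(s_j)\le s_{j+k+1}<\theta_{j+k+1}(s_j).\tag{2}$$
Introduce a Boolean variable $x_{j,a}$, meaning "$s_j\ge a$", for $j\in[n]$ and $a\in[m+1]$. Set $x_{j,1}$ true and $x_{j,m+1}$ false. The 2-CNF formula $\Phi_k$ has the following clauses for each $a\in[m]$:
$$\begin{aligned}
&\text{(a)}& x_{j,a+1}&\Rightarrow x_{j,a} && (j\le n),\\
&\text{(b)}& x_{j,a}&\Rightarrow x_{j+1,a+1} && (j\le n-1),\\
&\text{(c)}& \neg x_{j,a+1}&\Rightarrow x_{j+k+1,\,\theta_j(a)} && (j\le n-k-1),\\
&\text{(d)}& x_{j,a}&\Rightarrow\neg x_{j+k+1,\,\theta_{j+k+1}(a)} && (j\le n-k-1).
\end{aligned}$$

> **Algorithm 1: Minimize $\mathsf{MaxEnvy}$ for strict single-peaked rankings**
>
> 1. Compute all values $\tau_i(a)$ and $\theta_t(a)$.
> 2. By binary search, find the least $k\le n-1$ for which $\Phi_k$ is satisfiable.
> 3. From a satisfying assignment, set $s_j=\max\{a:x_{j,a}\text{ is true}\}$.
> 4. Sort the agents by $w_i$ and give $s_t$ to the $t$-th agent.

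*Proof of Theorem 3.1.* Assignments satisfying (a) and (b) correspond to sequences $s_1<\dots<s_n$ in $[m]$. Clauses (c) say that $s_{j+k+1}\ge\theta_j(a)$ for every $a\ge s_j$. Clauses (d) say that $s_{j+k+1}<\theta_{j+k+1}(a)$ for every $a\le s_j$. Since each $\theta_t$ is nonincreasing, together they are equivalent to (2).

By Lemma 3.5, the satisfying assignments of $\Phi_k$ are therefore exactly the $k$-feasible sets. The proof of that lemma shows that Step 4 achieves $\mathsf{MaxEnvy}\le k$. Feasibility is monotone in $k$ and always holds for $k=n-1$, so the binary search is valid.

Each $\tau_i$ is computed in one pass through the ranking of agent $i$, and sorting gives all $\theta_t(a)$ in $O(nm\log n)$ time. Each $\Phi_k$ has $O(nm)$ clauses, and 2-SAT is solvable in linear time (Aspvall et al., 1979). We solve $O(\log n)$ such formulas. ∎

**Remark 3.6.** The optimal maximum envy depends only on the counts $P(a,b)$. Moreover, the solutions of a 2-CNF formula are closed under majority, so the coordinatewise median of three $k$-feasible sets is $k$-feasible.

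Lemma 3.4 with $k=0$ also gives another proof of the top-left entry of Table 1. The largest number of envy-free agents on $S$ is the number of houses in $S$ that are someone's favorite in $S$. This is the number of $j\in[n]$ with $P(s_{j-1},s_j)<P(s_j,s_{j+1})$, reading the undefined first and last terms as $0$ and $n$. A dynamic program over $(j,s_{j-1},s_j)$ maximizes it.

### 3.2 Single-Dipped Preferences

We obtain the single-dipped case from a more general statement.

**Theorem 3.7.** *Given strict rankings that are single-peaked on a given circle, an allocation minimizing $\mathsf{MaxEnvy}$ can be computed in polynomial time. In particular, this holds for strict rankings that are single-dipped on a given axis.*

**Notations.** We unroll the circle. Number the houses $1,\dots,m$ in cyclic order, and let each integer represent the house congruent to it modulo $m$. The upper sets of agent $i$ are nested arcs. They are represented by nested integer intervals $J_1\subset\dots\subset J_m$ with $|J_t|=t$ and $J_1=\{p_i\}\subseteq[m]$.

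Continue this sequence by adding integers alternately on the left and on the right. The order of entry is a strict single-peaked ranking of $\mathbb Z$. For $z\in\mathbb Z$, the *copy* $(i,z)$ has this ranking translated by $zm$.

A set $C$ of copies is *initial* if there are integers $z_i$ with $C=\{(i,z):z<z_i\}$. Its *size* is $\|C\|=\sum_i z_i$, which may be negative. For initial sets $C\subseteq C'$, we have $\|C'\|-\|C\|=|C'\setminus C|$.

Lemma 3.3 holds for copies, with the same proof. So for $a<b$, if $(i,z)$ prefers $a$ to $b$, then so does $(i,z-1)$. Copies with peak at most $a$ prefer $a$, and copies with peak at least $b$ prefer $b$. The copies preferring $a$ therefore form an initial set, whose size we now call $P(a,b)$. This function is nondecreasing in both arguments, and $P(a+m,b+m)=P(a,b)+n$.

An *enumeration* of a set $S$ of $n$ houses is an increasing sequence $(s_j)_{j\in\mathbb Z}$ listing all integers that represent houses of $S$. It satisfies $s_{j+n}=s_j+m$ and is unique up to shifting the index.

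**Lemma 3.8.** *The set $S$ is $k$-feasible if and only if some enumeration satisfies*
$$j\le P(s_j,s_{j+k+1})\le j+k\qquad\text{for all }j\in\mathbb Z.\tag{3}$$

*Proof.* Given an enumeration, each copy $c$ has a window $s_{w_c},\dots,s_{w_c+k}$ of its $k+1$ best terms, and $w_{(i,z)}=w_{(i,0)}+zn$. The interval $J_m$ contains $n\ge k+1$ terms. Hence the window of $(i,0)$ represents the $k+1$ best houses of $i$ in $S$. The proof of Lemma 3.4 shows that $D_j=\{c:w_c\le j\}$ has size $P(s_j,s_{j+k+1})$.

Suppose $A$ has occupied set $S$ and $\mathsf{MaxEnvy}(A)\le k$. Let $\pi(i,0)$ be the index in the window of $(i,0)$ that represents $A(i)$, and put $\pi(i,z)=\pi(i,0)+zn$. The values $\pi(i,0)$ are distinct modulo $n$, so $\pi$ is a bijection from the copies to $\mathbb Z$.

The sets $C_j=\{c:\pi(c)\le j\}$ are initial, and their sizes grow by exactly one with $j$. After shifting the enumeration, we may assume $\|C_j\|=j$. Since $w_c\le\pi(c)\le w_c+k$, we have $C_j\subseteq D_j\subseteq C_{j+k}$. This gives (3).

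Conversely, assume (3). Order the copies by $w_c$, breaking ties by the name of the agent. Let $\pi(c)$ be the size of the initial set of copies up to and including $c$. Then $\pi$ is injective and $\pi(i,z+1)=\pi(i,z)+n$, so the values $\pi(i,0)$ are distinct modulo $n$. Also,
$$w_c-1\le\|D_{w_c-1}\|<\pi(c)\le\|D_{w_c}\|\le w_c+k .$$
Giving agent $i$ the house represented by $s_{\pi(i,0)}$ thus matches every agent inside her window. ∎

*Proof of Theorem 3.7.* Fix $k$. By periodicity, it suffices to find $s_1<\dots<s_n<s_1+m$ satisfying (3) for $j\in[n]$, where $s_{j+n}$ stands for $s_j+m$.

These unknowns have a bounded range. At $j=1$, condition (3) gives $1\le P(s_1,s_{k+2})\le n$. If $s_{k+2}\le1$, no copy with $z\ge0$ prefers $s_1$, so this value is at most $0$. If $s_1\ge2m$, every copy with $z\le1$ prefers $s_1$, so it is at least $2n$. As $s_{k+2}\le s_1+m$, all of $s_1,\dots,s_n$ lie in $[-m,3m]$.

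We therefore need $P(a,b)$ only for $-m\le a<b\le4m$. Each such value is found by examining a constant number of copies per agent.

Use Boolean variables for the statements "$s_j\ge a$", and encode their consistency and the order constraints as in (a) and (b). For each $j\in[n]$ and each pair $a<b$ in the above range, add the clause

- "$s_j>a$ or $s_{j+k+1}>b$" if $P(a,b)<j$;
- "$s_j<a$ or $s_{j+k+1}<b$" if $P(a,b)>j+k$.

Since $P$ is nondecreasing, these clauses are equivalent to (3). So 2-SAT finds a $k$-feasible set whenever one exists. We take the least such $k$ and obtain the allocation by bipartite matching. ∎

### 3.3 Fairness and Efficiency

An allocation is *Pareto optimal* if no other allocation makes some agent better off and none worse off.

**Corollary 3.9.** *For strict rankings single-peaked on a given circle, one can decide in polynomial time whether some allocation minimizing $\mathsf{MaxEnvy}$ is Pareto optimal.*

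*Proof.* By bipartite matching, find the least $\rho$ such that some allocation gives every agent one of her $\rho+1$ best houses in $H$. Among these allocations, one with the least sum of ranks is Pareto optimal and has $\mathsf{MaxEnvy}\le\rho$.

In any Pareto optimal allocation, every house that an agent prefers to her own is occupied, so $\mathsf{MaxEnvy}\ge\rho$. It remains to compare $\rho$ with the optimum from Theorem 3.7. ∎

## 4 Total Envy: Hardness on a Line

**Theorem 4.1.** *Deciding whether some allocation has $\mathsf{TotalEnvy}$ at most a given bound is NP-complete, even for strict one-dimensional Euclidean profiles that are both single-peaked and single-dipped (on different axes). On these profiles the problem is W[1]-hard in $m-n$. Under the Exponential Time Hypothesis, it has no $f(m-n)\,m^{o(m-n)}$-time algorithm for any computable $f$.*

Trying every vacant set and computing a minimum-cost matching takes $m^{m-n+O(1)}$ time. Under that hypothesis, the exponent is thus optimal up to a constant factor.

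**Intuition and Challenges.** We reduce from Vertex Cover, and the occupied "vertex houses" will form the cover. The obstacle is that an agent on a line envies a whole interval of houses, so she cannot single out the two ends of an edge.

We use two agents and two houses per edge. The two ways of matching them have the same base cost, and each saves one unit of envy if a particular endpoint is occupied. The base costs are linear in the occupied set. Additional "toll" houses make them sum to a constant.

**Construction.** Let $G$ have vertex set $[\nu]$, edges numbered $1,\dots,\mu$ with $\mu\ge1$, and degrees $d(u)$. We ask for a vertex cover of size $\kappa$, where $1\le\kappa<\nu$. Put
$$Q=2\nu+3,\quad W=2\mu\kappa+1,\quad \ell=4\mu+W,\quad K=(W+2\mu)\kappa-\mu,\quad T=K+\ell+\nu .$$

The houses lie on two sides, $L$ and $R$. Each house $h$ has a positive *label* $\lambda(h)$, and labels on the same side are distinct. Each agent $i$ has an *offset* $t_i$. Agents and houses of $L$ also have *levels*.

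| Houses | Side | Labels | Level |
|---|---|---|---|
| one *vertex house* for each $v\in[\nu]$ | $R$ | $v$ | – |
| $T$ *ballast houses* | $R$ | in $(\nu+1,\nu+2)$ | – |
| $d(u)$ *toll houses* for each $u\in[\nu]$ | $L$ | in $(u,u+1)$ | $0$ |
| two *edge houses* for each $e\in[\mu]$ | $L$ | $eQ$ and $eQ+1$ | $e$ |
| $W$ *guard houses* | $L$ | in $((\mu+1)Q,(\mu+1)Q+1)$ | $\mu+1$ |

| Agents | Offset | Level |
|---|---|---|
| $T$ *ballast agents* | $\nu+2$ | $-1$ |
| $\kappa$ *selectors* | $0$ | $0$ |
| $2\mu$ *toll agents* | $-(\nu+1)$ | $0$ |
| an *edge agent* $(e,u)$ for each edge $e$ and endpoint $u$ | $u-\frac12-eQ$ | $e$ |
| $W$ *guards* | $\nu-(\mu+1)Q$ | $\mu+1$ |

Thus $|L|=\ell$, $n=\ell+T+\kappa$ and $m-n=\nu-\kappa$. All labels can be chosen as multiples of $1/(T+1)$, so the construction takes polynomial time.

Let $D=\max_i|t_i|$. Place $g\in L$ at $-D-\lambda(g)$, place $h\in R$ at $D+\lambda(h)$, and place agent $i$ at $t_i/2$. Agents rank the houses by distance. Everyone then ranks each side by increasing label, and for $g\in L$ and $h\in R$,
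$$g\succ_i h\iff\lambda(g)+t_i<\lambda(h).\tag{4}$$

The tables give the following values of $\lambda(g)+t_i$.

- If $g$ has a lower level than $i$, the value is negative.
- If $g$ has a higher level than $i$, the value is at least $\nu+2$. So $i$ prefers every house of $R$ to $g$.
- If the levels are equal, the value is negative for a toll agent and equals $\lambda(g)$ for a selector. It is $u-\frac12$ or $u+\frac12$ for $(e,u)$, and it lies in $(\nu,\nu+1)$ for a guard.

None of these values is a label in $R$, so the rankings are strict. The profile has two chains, so Observation 2.1 applies.

**Notations.** An agent's *cross envy* is the number of occupied houses on the other side that she prefers to her own. All agents agree on the order within each side. Hence, if $a$ houses of $L$ are occupied,
$$\mathsf{TotalEnvy}(A)=\binom a2+\binom{n-a}2+(\text{total cross envy}).\tag{5}$$
Our bound on $\mathsf{TotalEnvy}$ is $\binom\ell2+\binom{T+\kappa}2+K$.

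Let $X\subseteq[\nu]$ be the set of occupied vertex houses, and let $\mathrm{cov}(X)$ count the edges that meet $X$. For $h\in R$, let $\varphi(h)$ count the houses of $L$ with label less than $\lambda(h)$. Then $\varphi$ is nondecreasing along $R$, and $\varphi(v)=\sum_{u<v}d(u)$ for a vertex house $v$.

**Lemma 4.2.** *Fix $X$. Over all ways of giving each edge's two houses to its two agents, the least total cross envy of the edge agents is*
$$2\mu|X|-\sum_{v\in X}\varphi(v)-\mathrm{cov}(X).$$

*Proof.* Let $y(u)=|X\cap[u]|$, with $y(0)=0$. By (4), agent $(e,u)$ has cross envy $y(u-1)$ in the first house of $e$ and $y(u)$ in the second. So an edge with endpoints $u,v$ costs $y(u-1)+y(v)$ or $y(u)+y(v-1)$. The smaller of these is $y(u)+y(v)-1$ if the edge meets $X$, and $y(u)+y(v)$ otherwise.

Summing $y(u)+y(v)$ over the edges gives
$$\sum_u d(u)y(u)=\sum_{v\in X}\sum_{u\ge v}d(u)=\sum_{v\in X}\bigl(2\mu-\varphi(v)\bigr).\qquad∎$$

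**Lemma 4.3.** *In any allocation meeting the bound:*

1. *all of $L$ is occupied, and the total cross envy is at most $K$;*
2. *the ballast agents are in $R$, and every edge agent and guard holds a house of her own level;*
3. *$|X|=\kappa$.*

*Proof.* (1) For $a\le\ell$, replacing $a$ by $a-1$ raises the sum of the binomials in (5) by $(n-a)-(a-1)>T-\ell>K$. Hence $a=\ell$, and the cross envy is at most $K$.

(2) At least $T-\nu>K$ ballast houses are occupied. An agent holding a house of $L$ above her own level would envy all of them, so this does not happen. In particular, no ballast agent is in $L$.

Each of the levels $1,\dots,\mu+1$ has as many agents as houses, and all these houses are occupied. By downward induction on the level, they are held by exactly the agents of the same level.

(3) Exactly $T+\kappa$ houses of $R$ are occupied, so $|X|\ge\kappa$. Each guard has cross envy $|X|$. Therefore $W|X|\le K<W(\kappa+1)$. ∎

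*Proof of Theorem 4.1.* Suppose $X$ is a vertex cover of size $\kappa$. Give $X$ to the selectors, and give the ballast, toll and guard houses to the agents of the same name. Match the edge agents optimally as in Lemma 4.2.

Ballast and toll agents have no cross envy. The guards have $W\kappa$ in total, and the selectors have $\sum_{v\in X}\varphi(v)$. By Lemma 4.2, the total cross envy is $W\kappa+2\mu\kappa-\mu=K$. So the bound is met.

Conversely, take an allocation meeting the bound, and apply Lemma 4.3. Besides the ballast agents, exactly $\kappa$ agents are in $R$. They have level $0$, and hence offset at most $0$. By (4), such an agent has cross envy at least $\varphi(h)$ in house $h$. The first $\kappa$ occupied houses of $R$ are those of $X$, so these agents contribute at least $\sum_{v\in X}\varphi(v)$.

Adding the guards and the edge agents gives
$$K\ge W\kappa+2\mu\kappa-\mathrm{cov}(X)=K+\mu-\mathrm{cov}(X).$$
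Thus $X$ covers every edge. This proves NP-hardness.

Finally, $G$ has a vertex cover of size $\kappa$ if and only if it has an independent set of size $\nu-\kappa=m-n$. Finding an independent set of size $r$ is W[1]-hard (Downey and Fellows, 1995). Under the Exponential Time Hypothesis, it cannot be done in $f(r)\nu^{o(r)}$ time (Chen et al., 2006). Since $m$ is polynomial in $\nu$, both lower bounds carry over. ∎

**Remark 4.4.** The complexity of total envy was also open for unrestricted binary valuations, and hence for the cardinal measure of Hosseini et al. (2024). Without a line structure, a short argument gives NP-hardness. We start from balanced bicliques, which Kamiyama et al. (2021) used for $\mathsf{Envy}$. Deciding whether a bipartite graph $(U,V)$ contains $K_{t,t}$, where $2\le t<|V|$, is NP-complete (Garey and Johnson, 1979).

Let $V$ be houses, and let each $u\in U$ be an agent who approves her neighbors. Add agents who approve a single house until every house in $V$ has $D=|U|+2|V|$ approvers. Then add $n-t$ houses that nobody approves.

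Any allocation occupies $x\ge t$ houses of $V$. These receive $Dx$ approvals in total. Each approval causes one unit of envy, except those of the at most $x$ agents who hold an approved house. So $\mathsf{TotalEnvy}\ge Dx-x^2\ge Dt-t^2$. Equality holds throughout exactly when $x=t$ and the $t$ owners approve all $t$ houses. This is achievable if and only if the graph contains $K_{t,t}$.

## 5 Preferences with Ties: Limits of Tractability

### 5.1 Number of Envious Agents

**Theorem 5.1.** *The decision problem for $\mathsf{Envy}$ is NP-complete for single-peaked rankings with at most three indifference classes.*

*Proof.* We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979). Let the universe be $[q]$ with $q=3t$, and let there be $r\ge t$ triples. The axis consists of $a_q,\dots,a_1$, then one *center* $c_T$ for each triple $T$, then $b_1,\dots,b_q$, and then $5(r-t)$ extra houses.

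For each triple $T$ and each $j\in T$, create a *left* and a *right* agent, both with first class $\{c_T\}$. The left agent's second class consists of the other centers and $a_1,\dots,a_j$. The right agent's consists of the other centers and $b_1,\dots,b_{q+1-j}$. The remaining houses form the third class.

All upper sets are intervals, $n=6r$, and $m-n=t$. We claim that at least $r+5t$ agents can be envy-free if and only if there is an exact cover.

Given an exact cover, leave its centers vacant. For $T$ in the cover and $j\in T$, give $a_j$ and $b_{q+1-j}$ to the corresponding left and right agents. Give every other center to an agent of its triple, and the extra houses to the remaining agents. Then $6t+(r-t)$ agents are envy-free.

Conversely, if $c_T$ is occupied, an agent of $T$ is envy-free only if she holds it. So with $t'\le t$ vacant centers, at most $r+5t'$ agents are envy-free. Reaching $r+5t$ therefore requires that

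- all $t$ vacant houses are centers;
- each occupied center is held by an agent of its own triple;
- all agents of the $t$ vacated triples are envy-free.

Since $a_1$ and $b_1$ are occupied, the agents of the vacated triples hold second-class houses, none of which is a center. Their $q$ left agents thus hold $a_1,\dots,a_q$, and their $q$ right agents hold $b_1,\dots,b_q$.

The indices held by the two agents of $(T,j)$ are at most $j$ and $q+1-j$. These upper bounds sum to $q(q+1)$, and so do the indices actually held. Hence every bound is tight, and the left agent of $(T,j)$ holds $a_j$. The vacated triples are therefore disjoint and form an exact cover. ∎

**Theorem 5.2.** *For rankings with arbitrary ties that are single-dipped on a given axis, an allocation minimizing $\mathsf{Envy}$ can be computed in polynomial time.*

*Proof.* For each axis interval $[a,b]$ with at least $n$ houses, join agent $i$ to $h\in[a,b]$ if $h\succeq_i a$ and $h\succeq_i b$. Take a largest matching over all these graphs, and complete it to an allocation inside its interval.

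No house of $[a,b]$ is strictly better than both ends, since the complement of its upper set would not be an interval. So every matched agent is envy-free. Conversely, the envy-free agents of any allocation form a matching in the graph of its leftmost and rightmost occupied houses. ∎

### 5.2 Maximum Envy

**Theorem 5.3.** *The decision problem for $\mathsf{MaxEnvy}$ is NP-complete for two-chain profiles with at most three indifference classes. In particular, it is NP-complete for single-peaked and for single-dipped rankings with ties.*

**Intuition.** With ties, windows no longer have equal lengths. Once at most $k$ houses of an agent's first class are occupied, her whole second class becomes acceptable. We use this as a Boolean switch.

**Construction.** Take a CNF formula with variables $x_1,\dots,x_\nu$ and clauses $1,\dots,\mu$. Put
$$\Delta=\mu\nu+1,\qquad B=3\Delta\nu+1,\qquad k=B+\Delta\nu,\qquad F=k+\Delta\nu+1 .$$
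The two chains consist of the following blocks of houses:
$$\begin{aligned}
L&=L_0,\ X_1,X_1',\dots,X_\nu,X_\nu',\\
R&=R_0,\ Y_1,Y_1',\dots,Y_\nu,Y_\nu',\ C_1,\dots,C_\mu,\ Z.
\end{aligned}$$
Here $|L_0|=|R_0|=B$, $|C_c|=\nu$ and $|Z|=2F$. Every other block has $\Delta$ houses. Call $L_0\cup R_0$ the *core*.

For $u\in[\nu]$, let $L_u$ and $R_u$ be the prefixes ending with $X_u$ and $Y_u$. Let $L_{\nu+1}$ and $R_{\nu+1}$ be those ending with $X'_\nu$ and $Y'_\nu$. The agents are as follows, and unlisted houses form an agent's last class.

- There are $2B$ *core agents*, whose first class is the core.
- The *fillers of layer $u\in[\nu+1]$* have first class $L_u\cup R_u$. There are $\Delta-\mu$ in layer $1$, there are $2\Delta-\mu$ in each of the layers $2,\dots,\nu$, and there are $\Delta$ in layer $\nu+1$.
- There are $F$ *anchors* with first class $L_{\nu+1}$ and $F$ with first class $R_{\nu+1}$. Each of these classes has $k+\Delta\nu=F-1$ houses.
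- There is a *literal agent* $(\sigma,c)$ for each of the $2\nu$ literals $\sigma$ and each clause $c$.
  - For $\sigma=x_u$, her first class is $L_u$ together with the first $\Delta(\nu-u+1)$ houses of $R_0$. For $\sigma=\neg x_u$, exchange $L$ and $R$. In both cases it has $k+\Delta u$ houses.
  - Her second class is the rest of $L\cup R_{\nu+1}\cup C_1\cup\dots\cup C_c$, except that it contains the last house of $C_c$ only if $\sigma$ occurs in clause $c$.

This is a two-chain profile of polynomial size, and $m-n=2\Delta\nu$.

*Proof of Theorem 5.3.* We show that $\mathsf{MaxEnvy}\le k$ is achievable if and only if the formula is satisfiable.

Take a satisfying assignment. If $x_u$ is true, vacate $X_u$ and $Y'_u$. Otherwise vacate $Y_u$ and $X'_u$. Allocate the remaining houses as follows.

- The core goes to the core agents, and $Z$ goes to the anchors.
- The occupied block among $X_u,Y_u$ goes to the $\mu$ agents of the false literal of $x_u$ and to $\Delta-\mu$ fillers of layer $u$.
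- The occupied block among $X'_u,Y'_u$ goes to fillers of layer $u+1$.
- The block $C_c$ goes to the $\nu$ agents $(\sigma,c)$ with $\sigma$ true. Its last house goes to one whose literal occurs in $c$.

Anchors and agents of true literals hold second-class houses, and exactly $k$ houses of each of their first classes are occupied. Everyone else holds a first-class house. So $\mathsf{MaxEnvy}\le k$.

Conversely, suppose $\mathsf{MaxEnvy}(A)\le k$. An agent must live in each of her upper sets that has more than $k$ occupied houses. At least $2B-2\Delta\nu=k+1$ core houses are occupied. Hence the core agents fill the core, the fillers stay in their first classes, and the literal agents stay in their first two classes.

Each group of anchors outnumbers its first class, so one of them lives outside it. That class then has at least $\Delta\nu$ vacant houses. The two classes are disjoint, so they contain all vacant houses. In particular, $Z$ and all blocks $C_c$ are full. Only anchors can live in $Z$, so all $2F$ of them do. The blocks $C_c$ are therefore filled by literal agents.

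Call a literal *open* if the first class of its agents has at most $k$ occupied houses. An agent living in some $C_c$ is outside her first class, so her literal is open.

The literals $x_u$ and $\neg x_u$ are not both open. Otherwise, as the core is full, each of $L_u\setminus L_0$ and $R_u\setminus R_0$ would have at least $\Delta u$ vacant houses. Together they would have at most $2\Delta(2u-1)-2\Delta u=2\Delta(u-1)$ occupied houses. But they house all fillers of layers $1,\dots,u$, whose number is
$$2\Delta(u-1)+\Delta-\mu u>2\Delta(u-1).$$
So at most $\nu$ literals are open.

Fix a clause $c$. The $\nu(\mu-c)$ houses of $C_{c+1},\dots,C_\mu$ are held by agents $(\sigma,c')$ with $\sigma$ open and $c'>c$. There are at most $\nu(\mu-c)$ such agents, so all of them are used there. The last house of $C_c$ is thus held by an agent $(\sigma,c)$ with $\sigma$ open. It lies in her second class, so $\sigma$ occurs in $c$. Making all open literals true satisfies the formula. ∎

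## 6 Conclusion

For strict single-peaked or single-dipped rankings, the three standard objectives separate. The number of envious agents and the maximum envy can be minimized in polynomial time, while minimizing total envy is NP-hard. With arbitrary ties, five of the six problems are NP-hard.

Two questions remain. Our reductions for $\mathsf{Envy}$ and $\mathsf{MaxEnvy}$ use large ties below the top of a ranking, so they do not cover the narrower single-plateaued domain. Also, Theorem 4.1 concerns exact optimization, and we do not know how well total envy can be approximated for single-peaked rankings.
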